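# Graph-based Semi-supervised Learning and the Limits of Spectral Kernel Design

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how much can be gained by redesigning the eigenvalues of a graph kernel. Consider a weighted graph on $m$ nodes with two classes, each of edge connectivity at least one, joined by edges of total weight at most $c$. For $c$ between constant multiples of $1/m$ and $m$, the learning bound of Johnson and Zhang shows that the Laplacian kernel reaches any fixed accuracy with $O(\sqrt{cm})$ labels. We prove that no spectral design improves this order in the worst case. We construct graphs on which every kernel classifier based on a spectral design errs on nearly half of the nodes until it has $\Omega(\sqrt{cm})$ labels. This holds even if the eigenvalues, the labeled set and the coefficients of the classifier are chosen with knowledge of all labels. In contrast, when $c<1$, an unsupervised design that changes the eigenvectors needs one label.**

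***Index Terms*—Graph-based semi-supervised learning, Kernel design, Lower bounds, Cospectral vertices**

## I. Introduction

Many semi-supervised methods keep the eigenvectors of a data graph and replace its eigenvalues (for example, see [2], [11], [12], [14]). Johnson and Zhang [8] gave a theory of such spectral designs. They proved a learning bound for an arbitrary kernel on a graph, and minimized it over the eigenvalues. The result is an oracle kernel whose eigenvalues are the absolute spectral coefficients of the target. Since all $m$ eigenvalues are free, one might expect some choice of them to reveal any clear cluster structure.

This paper shows that the expectation is false when clusters are defined by cuts. Suppose that splitting either class costs at least $1$, while separating the two classes costs at most $c$. For $c<1$, the classes form the unique minimum cut and can be found without labels. Nevertheless, for $c$ between constant multiples of $1/m$ and $m$, Theorem 5.1 gives weighted graphs on which all spectral designs are nearly useless to a kernel classifier with $o(\sqrt{cm})$ labels. The statement concerns the actual classification error and holds for every labeled set. The order $\sqrt{cm}$ is sharp, because the bound of [8] attains it with the ordinary Laplacian kernel.

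The closest earlier result that we know is due to Herbster, Lever and Pontil [6]. They showed that online Laplacian interpolation can make order $\sqrt m$ mistakes on an unweighted graph with a single cut edge. We borrow their layout of long arms attached to a hub. Guattery and Miller [5] gave hard examples for partitioning methods that use a limited number of the lowest eigenvectors. Neither result treats arbitrary spectra, and the distinction matters: the degeneracy of Laplacian regularization found in [9] is repaired by taking a power of the Laplacian [13]. Positive results such as [7] assume a spectral gap inside each cluster, which we do not assume.

To defeat all spectra at once, we pair almost every node with a node of the opposite class. From outside a small block, no spectral design can tell the two apart. These pairs are strongly cospectral in the sense of Godsil and Smith [4]. The main difficulty is to place them on opposite sides of a very light cut with few auxiliary nodes. Our solution uses the classical operation that removes one eigenvalue from a tridiagonal matrix, known as deflation or double commutation [3], [10].

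Section II introduces the setting, and Section III derives the upper bound for the Laplacian kernel. Section IV constructs the graphs, and Section V proves the lower bounds. The calculation behind the construction is in the Appendix.

## II. Spectral Kernel Design on Clustered Graphs

Consider a graph on $m$ nodes with symmetric weights $w_{xz}\ge0$ and no loops. Let $W$ be its weight matrix, $D$ its diagonal degree matrix, and $L=D-W$ its Laplacian. The *connectivity* of a graph is the least total weight joining the two parts of a partition into nonempty sets. We write $e_x$ for the coordinate vector of node $x$.

*Definition 2.1:* A graph with labels $y\in\{\pm1\}^m$ is *$c$-clustered* if both classes are nonempty, each induces a subgraph of connectivity at least $1$, and the total weight between them is at most $c$.

A *spectral design* is a matrix $\bar K=\sum_j\bar\mu_jv_jv_j^T$, where $\bar\mu_j\ge0$ and $\{v_j\}$ is an orthonormal eigenbasis of $L$. Our lower bounds use graphs with equal degrees and simple eigenvalues. On such graphs the eigenbasis is unique up to signs, and it is shared by $W$, $L$ and their normalized versions.

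Given a set $Z$ of $n$ labeled nodes, a loss $\ell$ and $\lambda>0$, the method of [8] computes

$$
\hat f=\arg\min_{f\in\mathbb R^m}\Big[\frac1n\sum_{z\in Z}\ell(f_z,y_z)+\lambda f^T\bar K^{-1}f\Big]. \tag{1}
$$

If $\bar K$ is singular, the penalty uses the pseudo-inverse on the range of $\bar K$ and is infinite elsewhere. By the representer theorem, $\hat f_x=\sum_{z\in Z}a_z\bar K_{xz}$ for some coefficients $a_z$. We allow a larger family of predictors.

*Definition 2.2:* A *spectral classifier* based on $Z$ is a predictor

$$
f_x=F\big(\bar K_{xx},(\bar K_{xz})_{z\in Z}\big),
$$

where $\bar K$ is a spectral design and $F$ is a real function. Both may depend on the graph, on $Z$ and on all of $y$. Its error is

$$
\operatorname{err}(f)=\frac1m\,\#\{x\notin Z:y_xf_x\le0\}.
$$

This family contains (1) for every loss, with or without an offset or a normalization of the kernel diagonal. It also contains nearest neighbor rules in the kernel distance. Every way of selecting the spectrum is covered, including cross-validation, kernel alignment and the oracle of [8].

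We use the following result, which is Theorem 5.1 of [8]. Let $\ell$ be convex in its first argument, with subgradients bounded by $\gamma$ in absolute value. If $Z$ is uniform among the sets of size $n<m$, then for every $f\in\mathbb R^m$,

$$
\mathbf E_Z\frac1{m-n}\sum_{x\notin Z}\ell(\hat f_x,y_x)
\le\frac1m\sum_x\ell(f_x,y_x)+\lambda f^T\bar K^{-1}f+\frac{\gamma^2\operatorname{tr}\bar K}{2\lambda nm}. \tag{2}
$$

After optimizing $\lambda$, the kernel enters through $R(f,\bar K)=\operatorname{tr}(\bar K/m)\,f^T\bar K^{-1}f$. Let $R_*$ be the infimum of $R(y,\bar K)$ over spectral designs. If the eigenvalues of $L$ are simple, the Cauchy–Schwarz inequality gives

$$
R_*=\frac1m\Big(\sum_j|v_j^Ty|\Big)^2, \tag{3}
$$

and the oracle choice $\bar\mu_j=|v_j^Ty|$ attains this value.

If the eigenvectors may be changed, the case $c<1$ is trivial. The following observation is in the spirit of minimum cut learning [1].

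*Proposition 2.1:* On a $c$-clustered graph with $c<1$, the kernel $yy^T$ can be computed in polynomial time without labels. With this kernel, the squared loss and any one labeled node, (1) has zero error.

*Proof:* Every cut other than the class partition splits a class, and so has weight at least $1$. The minimum cut therefore determines $y$ up to sign. With the kernel $yy^T$, the solution of (1) is $y/(1+\lambda)$. ■

## III. Generalization Analysis for the Laplacian Kernel

We first find what (2) gives with a standard kernel. Connectivity controls the trace through a rearrangement argument.

*Lemma 3.1:* Let $L'$ be the Laplacian of a graph with $N$ nodes and connectivity at least $1$. For $0<\alpha\le1$,

$$
\operatorname{tr}(L'+\alpha I)^{-1}\le3N\alpha^{-1/2}+\alpha^{-1}.
$$

*Proof:* Given $f\in\mathbb R^N$, sort its absolute values as $a_1\ge\dots\ge a_N$. An edge between ranks $i<j$ contributes to $f^TL'f$ at least its weight times $\sum_{i\le l<j}(a_l-a_{l+1})^2$. Each gap is crossed by total weight at least $1$. Hence $f^TL'f\ge\sum_l(a_l-a_{l+1})^2$.

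For $1\le k\le N$, we have $a_k\le\|f\|/\sqrt k$ and $a_1-a_k\le\sqrt{k\,f^TL'f}$. It follows that

$$
a_1^2\le\Big(k+\frac1{\alpha k}\Big)f^T(L'+\alpha I)f.
$$

The $x$-th diagonal entry of $(L'+\alpha I)^{-1}$ is the supremum of $f_x^2/f^T(L'+\alpha I)f$, so it is at most $k+1/(\alpha k)$. For $k=\min(N,\lceil\alpha^{-1/2}\rceil)$, this is at most $3\alpha^{-1/2}+1/(\alpha N)$. Summing over $x$ proves the lemma. ■

*Theorem 3.1:* Consider a $c$-clustered graph with $0<c\le m$, and let $\bar K=(L+(c/m)I)^{-1}$. Then $R(y,\bar K)\le15\sqrt{cm}+10$. With the hinge loss, $n<m$ random labels, and a value of $\lambda$ depending only on $c,m,n$, the solution of (1) satisfies

$$
\mathbf E_Z\operatorname{err}(\hat f)\le\sqrt{\frac{30\sqrt{cm}+20}{n}}.
$$

*Proof:* Deleting the edges between the classes decreases $L$ in the semidefinite order, and hence increases $\bar K$. Applying Lemma 3.1 to each class gives

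$$
\operatorname{tr}(\bar K/m)\le\kappa:=3\sqrt{m/c}+2/c.
$$

Also $y^T\bar K^{-1}y=y^TLy+c\le5c$, which proves the first claim. The hinge loss bounds the classification error and vanishes at $f=y$. The second claim follows from (2) with $f=y$, $\gamma=1$ and $\lambda=\sqrt{\kappa/(10cn)}$. ■

## IV. Graphs with Twin Nodes

The lower bounds rest on the following construction.

*Theorem 4.1:* Let $0<\epsilon<1/2$, let $m$ be a multiple of $4$, and assume that

$$
\frac{1600}{\epsilon m}\le c\le\frac{\epsilon m}{1600}. \tag{4}
$$

There is a $c$-clustered graph on $m$ nodes, with classes of equal size, that has the following properties.

1. All weights between distinct nodes are positive, all degrees are equal, and the eigenvalues of $L$ are simple.
2. There are $J\ge\sqrt{\epsilon cm}/40$ disjoint sets of nodes $U_1,\dots,U_J$, called *blocks*. Each contains $P$ disjoint pairs of oppositely labeled nodes, called *twins*, where $2JP\ge(1-\epsilon)m$.
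3. For each $i$, there is an $L$-invariant subspace $\mathcal V_i$ that contains $e_x-e_{x'}$ for all twins $x,x'$ in $U_i$. Every vector in $\mathcal V_i$ vanishes outside $U_i$ and takes opposite values on each such pair.

The rest of this section proves the theorem.

### A. A ladder with three terminals

We need a network that ties a port node firmly to one hub and very weakly to another, while giving it the same spectral relation to both. In the next lemma, $u$ lists the weights to the port, and $b^+,b^-$ list the weights to the two hubs. The proof is in the Appendix.

*Lemma 4.1:* For every integer $r\ge2$, there are a weighted graph $H$ on $3r$ nodes, with Laplacian $L_H$, and nonnegative vectors $u,b^+,b^-\in\mathbb R^H$ with the following properties.

(a) If $A_H=L_H+\operatorname{diag}(u+b^++b^-)$, then $u^TA_H^j(b^+-b^-)=0$ for all $j\ge0$.

(b) The entries of $b^-$ sum to at most $5/(r+1)$.

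(c) Joining two new nodes to $H$, with weight vectors $u$ and $b^+$, gives a graph of connectivity at least $1/2$.

The linear size of $H$ is what produces the sharp exponent. With $J$ ladders we use order $Jr$ nodes and cut weight of order $J/r$. We can therefore take $J$ of order $\sqrt{cm}$.

### B. Joining the ladders

We first build a graph $G_0$ on $m_0=m/2$ nodes. Set

$$
J=\Big\lfloor\frac{\sqrt{\epsilon cm}}{20}\Big\rfloor,\qquad
r=\Big\lceil\frac{20J}{c}\Big\rceil,\qquad
B=\Big\lfloor\frac{m_0-2}{2J}\Big\rfloor-3r.
$$

By (4), $J\ge\sqrt{\epsilon cm}/40\ge\max(1,c)$. Thus $20\le r\le21J/c$, and

$$
m_0-2JB\le2J+1+6Jr\le7Jr\le147J^2/c<\epsilon m_0. \tag{5}
$$

In particular, $B\ge1$.

A *cell* $C$ consists of a copy of $H$, a port joined to $H$ with weights $u$, and $B-1$ leaves joined to the port with unit weight. We call the port and these leaves the *outer nodes*.

Take two hubs $h_+,h_-$ and $2J$ cells $C_i^+,C_i^-$ for $1\le i\le J$. Join the ladder of $C_i^+$ to $h_+$ with weights $b^+$ and to $h_-$ with weights $b^-$. Do the same for $C_i^-$ with the hubs exchanged. An even number of nodes remains. Attach half of them to each hub as leaves of unit weight. The positive class consists of $h_+$, its leaves and the cells $C_i^+$.

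Each class is a union of graphs as in Lemma 4.1(c), all sharing a hub, with unit-weight leaves added. It therefore has connectivity at least $1/2$. By Lemma 4.1(b), the weight between the classes is at most $10J/(r+1)<c/2$.

The $i$-th block is $C_i^+\cup C_i^-$, and its twins are the $B$ pairs of corresponding outer nodes. We now construct its invariant subspace.

Let $L_0$ be the Laplacian of $G_0$. Its principal submatrix on a cell is the same matrix $A$ for all cells, and the part of $A$ indexed by $H$ is $A_H$. Extend $d=b^+-b^-$ by zero to the cell. We claim that $A^jd$ equals $A_H^jd$ on $H$ and vanishes on the outer nodes. If this holds for $j$, then $A^{j+1}d$ equals $A_H^{j+1}d$ on $H$ and vanishes on the leaves. Its value at the port is $-u^TA_H^jd$, which is zero by Lemma 4.1(a). The claim follows by induction.

Consequently the subspace

$$
\mathcal X=\{f\in\mathbb R^C:f^TA^jd=0\text{ for all }j\ge0\}
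$$

contains $e_x$ for every outer node $x$. It is invariant under $A$, since $A$ is symmetric.

Let $\mathcal V_i^0$ consist of the vectors that equal $f$ on $C_i^+$, equal $-f$ on $C_i^-$, and vanish elsewhere, where $f\in\mathcal X$. Applying $L_0$ to such a vector gives $Af$ and $-Af$ on the two cells. The value at $h_+$ is $-f^Tb^++f^Tb^-=-f^Td=0$. The value at $h_-$ is $f^Td=0$, and all other values vanish. Thus $\mathcal V_i^0$ is $L_0$-invariant, and property 3 holds for $G_0$.

### C. Simple eigenvalues and equal degrees

It remains to obtain property 1 without destroying these subspaces.

The spaces $\mathcal V_i^0$ are orthogonal to each other and to the constant vector $\mathbf 1$. Choose an orthonormal eigenbasis $v_1,\dots,v_{m_0}$ of $L_0$ such that $v_1$ is constant and each $\mathcal V_i^0$ is spanned by basis vectors. For $\eta>0$, let

$$
L_1=L_0+\eta\Big(I-\frac{\mathbf 1\mathbf 1^T}{m_0}\Big)+\sum_{j\ge2}\xi_jv_jv_j^T,
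$$

where the numbers $\xi_j\in(-\eta/m_0,\eta/m_0)$ are chosen to make all eigenvalues distinct.

The last sum has operator norm less than $\eta/m_0$. Hence $L_1$ is the Laplacian of a graph $G_1$ in which every weight has increased by an amount in $(0,2\eta/m_0)$. Each $\mathcal V_i^0$ is still invariant, and each class still has connectivity at least $1/2$. For small $\eta$, the weight between the classes is still below $c/2$.

Write $w_{xz}$ for the weights of $G_1$ and $D_1=\operatorname{diag}(d_x)$ for its degree matrix. Twins have equal degrees, because $L_1(e_x-e_{x'})$ takes opposite values at $x$ and $x'$.

Next choose a symmetric matrix $\Theta$ with zero diagonal and $|\Theta_{xz}|<w_{xz}$ for $x\ne z$, as follows. List the nodes that have no twin, and place nonzero entries between consecutive nodes of the list. Place a nonzero entry between each pair of twins. Set all other entries to zero.

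Then $D_1+\Theta$ is block diagonal. One block is an irreducible symmetric tridiagonal matrix, so its eigenvalues are simple. Each other block has eigenvectors $e_x\pm e_{x'}$ and eigenvalues $d_x\pm\Theta_{xx'}$. Choosing the entries $\Theta_{xx'}$ one at a time, each outside a finite set, makes all eigenvalues of $D_1+\Theta$ distinct.

The final graph has two copies $(x,a)$, $a=\pm1$, of each node of $G_1$, both with the label of $x$. For a large number $\Delta$, its weights are

$$
w_{(x,a),(z,b)}=\tfrac12(w_{xz}+ab\,\Theta_{xz})\quad(x\ne z),\qquad
w_{(x,1),(x,-1)}=\Delta-d_x\ge1.
$$

All weights are positive, and all degrees equal $\Delta$. A cut that keeps copies together has twice its weight in $G_1$. A cut that separates two copies has weight at least $1$. The same statements hold within each class, so the graph is $c$-clustered.

On functions of the form $g(x)$, the new Laplacian acts as $L_1$. On functions of the form $a\,g(x)$, it acts as $2\Delta I-D_1-\Theta$. Both matrices have simple eigenvalues, and their spectra are disjoint for large $\Delta$. This proves property 1.

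Let $U_i$ consist of both copies of the $i$-th block. Declare $(x,a)$ and $(x',a)$ to be twins whenever $x$ and $x'$ are. Then $P=2B$, and (5) gives property 2.

Finally, let $\mathcal V_i$ consist of the functions $g(x)+a\,g'(x)$, where $g\in\mathcal V_i^0$ and $g'$ is a linear combination of the twin differences $e_x-e_{x'}$ of that block. This space is invariant, because those differences are eigenvectors of $D_1+\Theta$. Its members vanish outside $U_i$ and take opposite values on twins. Taking $g=(e_x-e_{x'})/2$ and $g'=\pm g$ gives the new twin differences. This proves property 3 and completes the proof of Theorem 4.1. ■

## V. Lower Bounds for Spectral Kernel Design

We can now prove the main result.

*Theorem 5.1:* Let $0<\epsilon<1/2$, let $m$ be a multiple of $4$, and assume (4). On the graph of Theorem 4.1, for every labeled set $Z$ with

$$
|Z|\le\epsilon^{3/2}\sqrt{cm}/40,
$$

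every spectral classifier based on $Z$ has error at least $1/2-\epsilon$. Moreover, $R_*\ge(1-\epsilon)\sqrt{\epsilon cm}/40$.

*Proof:* Since the eigenvalues are simple and $\mathcal V_i$ is invariant, each eigenvector $v$ of $L$ either lies in $\mathcal V_i$ or is orthogonal to it. Let $x,x'$ be twins in $U_i$, and let $z\notin U_i$. In the first case, $v(z)=0$ and $v(x)=-v(x')$. In the second case, $v(x)=v(x')$. In both cases,

$$
v(x)v(z)=v(x')v(z),\qquad v(x)^2=v(x')^2.
$$

Therefore every spectral design satisfies

$$
\bar K_{xz}=\bar K_{x'z},\qquad\bar K_{xx}=\bar K_{x'x'}. \tag{6}
$$

If $U_i$ contains no labeled node, a spectral classifier gives $x$ and $x'$ the same value, and so errs on at least one of them. Since $|Z|\le\epsilon J$, at least $(1-\epsilon)J$ blocks contain no labeled node. The number of errors is thus at least

$$
(1-\epsilon)JP\ge(1-\epsilon)^2m/2\ge(1/2-\epsilon)m.
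$$

For the last claim, the restriction of $y$ to the twins of $U_i$ lies in $\mathcal V_i$. Its squared norm and its inner product with $y$ both equal $2P$. The projection of $y$ onto $\mathcal V_i$ therefore has norm at least $\sqrt{2P}$. The spaces $\mathcal V_i$ are spanned by disjoint sets of eigenvectors, so $\sum_j|v_j^Ty|\ge J\sqrt{2P}$. By (3), $R_*\ge2J^2P/m\ge(1-\epsilon)J$. ■

Because (6) holds for all designs simultaneously, the same proof applies to classifiers that combine several designs.

Let $n_*(m,c)$ be the least $n$ such that, on every $c$-clustered graph with $m$ nodes, spectral classifiers based on $n$ random labels can reach expected error below $1/4$.

*Corollary 5.1:* If $m$ is a multiple of $4$ and $6400/m\le c\le m/6400$, then

$$
\frac{\sqrt{cm}}{320}<n_*(m,c)\le485\sqrt{cm},
\qquad
\frac{\sqrt{cm}}{107}\le\sup R_*\le16\sqrt{cm},
$$

where the supremum is over $c$-clustered graphs on $m$ nodes. The Laplacian kernel of Theorem 3.1 achieves both upper bounds.

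*Proof:* The lower bounds follow from Theorem 5.1 with $\epsilon=1/4$. By Theorem 3.1, the expected error is below $1/4$ when $480\sqrt{cm}+320<n<m$, and the error is zero when $n=m$. Both upper bounds now follow from Theorem 3.1 and $\sqrt{cm}\ge80$. ■

For $c=1/2$, the best spectral design thus needs $\Theta(\sqrt m)$ labels in the worst case, while Proposition 2.1 needs one.

The example also arises from a Gaussian kernel, one of the initial kernels tested in [8].

*Corollary 5.2:* Under the assumptions of Theorem 5.1, there are points $X_x\in\mathbb R^m$ whose Gaussian kernel $K_{xz}=\exp(-\|X_x-X_z\|^2)$ has off-diagonal entries proportional to the weights of the graph of Theorem 4.1. The conclusions of Theorem 5.1 hold for designs that use the eigenvectors of $K$, with or without degree normalization.

*Proof:* Let $\Lambda$ have zero diagonal and off-diagonal entries $\ln w_{xz}$. For large $\tau$, the matrix $(\tau I+\Lambda)/2$ is positive definite, so it is the Gram matrix of some points $X_x$. For $x\ne z$, we have $\|X_x-X_z\|^2=\tau-\ln w_{xz}$. Hence

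$$
K=I+e^{-\tau}W=(1+e^{-\tau}\Delta)I-e^{-\tau}L.
$$

This matrix has the same eigenvectors as $L$, and its row sums are equal. ■

## VI. Conclusion

We determined, up to constant factors, the worst-case label complexity of spectral kernel design on $c$-clustered weighted graphs, for $c$ between constant multiples of $1/m$ and $m$. It is $\Theta(\sqrt{cm})$, and the worst-case oracle complexity of [8] has the same order. The Laplacian kernel already attains it. On this family, the order cannot be reduced by a sharper learning bound, another loss, a better spectrum or active selection of labels. The obstacle lies in the eigenvectors.

The result does not contradict the benefit of spectral design on particular data. It does not cover methods that change the eigenvectors, for example by reweighting edges or by changing the Gaussian bandwidth. Our construction also uses unequal weights, and we leave open whether a comparable lower bound holds for unweighted graphs.

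## Appendix

This appendix contains the proof of Lemma 4.1. The graph has two rails that are exchanged by a reflection. We choose the weights so that the antisymmetric part of a certain matrix is its symmetric part with one eigenvalue removed.

*The graph.* Define

$$
\psi_s=s\quad(1\le s\le r),\qquad\psi_{r+1}=(r+1)\sqrt{r/2},\qquad\sigma_s=\sum_{k=s}^{r+1}\psi_k^2.
$$

Let $\rho_0=1$, and let $\rho_s=\sqrt{\sigma_s/\sigma_{s+1}}$ for $1\le s\le r$. Since $\rho_s^2=1+s^2/\sigma_{s+1}$, this sequence is strictly increasing. Therefore

$$
t_s:=\frac{\rho_s}{\rho_{s+1}}\in(0,1)\qquad(0\le s<r),
$$

$$
\delta_s:=\frac{(s-1)\rho_s^{-2}+(s+1)\rho_s^2}{s}>\rho_s^2+\rho_s^{-2}>2\qquad(1\le s\le r).
$$

The nodes of $H$ are $p_1,\dots,p_r$, $q_1,\dots,q_r$, and a set $\Omega$ of $r$ further nodes. The edges are as follows.

- For $1\le s<r$, the edges $p_sp_{s+1}$ and $q_sq_{s+1}$ have weight $(1+t_s)/2$. The edges $p_sq_{s+1}$ and $q_sp_{s+1}$ have weight $(1-t_s)/2$.
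- For $1\le s\le r$, the edge $p_sq_s$ has weight $(\delta_s-2)/2$.
- Each node of $\Omega$ is joined to $p_r$ and to $q_r$ with weight $1/r$. The nodes of $\Omega$ form a path with unit weights.

Put $\beta=1/(r(r+1))$ and

$$
u=\tfrac{1+t_0}2e_{p_1}+\tfrac{1-t_0}2e_{q_1},\qquad
u'=\tfrac{1-t_0}2e_{p_1}+\tfrac{1+t_0}2e_{q_1},
$$

$$
M=L_H+\operatorname{diag}(u+u'-2\beta\mathbf 1_\Omega).
$$

*The two parts of $M$.* Let $g_s^\pm=(e_{p_s}\pm e_{q_s})/\sqrt2$ for $s\le r$, and let $g_{r+1}^+=\mathbf 1_\Omega/\sqrt r$. The vectors $g_s^+$ span an invariant subspace of $M$, and so do the vectors $g_s^-$. In these orthonormal bases, $M$ is represented by two symmetric tridiagonal matrices:

- $T_+$ has diagonal $(2,\dots,2,\frac2{r+1})$ and off-diagonal $(-1,\dots,-1,-\sqrt{2/r})$;
- $T_-$ has diagonal $(\delta_1,\dots,\delta_r)$ and off-diagonal $(-t_1,\dots,-t_{r-1})$.

Substitution gives $T_+\psi=0$ and $-(T_+)_{s,s+1}\psi_s\psi_{s+1}=s(s+1)$ for $1\le s\le r$. Thus $\operatorname{diag}(\psi)\,T_+\operatorname{diag}(\psi)$ is the Laplacian of a path with weights $s(s+1)$. Equivalently,

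$$
f^TT_+g=\sum_{s=1}^rs(s+1)(\nabla f)_s(\nabla g)_s,\qquad
(\nabla f)_s=\frac{f_s}{\psi_s}-\frac{f_{s+1}}{\psi_{s+1}}. \tag{7}
$$

*Removing one eigenvalue.* For $1\le s\le r$, define $z_s\in\mathbb R^{r+1}$ by

$$
z_s=\frac{\sigma_{s+1}e_s-\psi_s\sum_{k>s}\psi_ke_k}{\sqrt{\sigma_s\sigma_{s+1}}}.
$$

Each $z_s$ is a unit vector orthogonal to $\psi$. If $k>s$, then $z_s$ is proportional to $\psi$ on the support of $z_k$, so $z_s^Tz_k=0$. These vectors therefore form an orthonormal basis of the $T_+$-invariant space $\psi^\perp$.

The only nonzero entries of $\nabla z_s$ are

$$
(\nabla z_s)_{s-1}=-\frac1{s\rho_s}\quad(\text{if }s\ge2),\qquad(\nabla z_s)_s=\frac{\rho_s}s.
$$

By (7), $z_s^TT_+z_s=\delta_s$ and $z_s^TT_+z_{s+1}=-t_s$, while $z_s^TT_+z_k=0$ for $|s-k|\ge2$. Hence $T_-$ is the matrix of $T_+$ on $\psi^\perp$ in this basis.

The definition of $z_1$ gives $e_1=\psi/\sigma_1+t_0z_1$. It follows that, for all $j\ge0$,

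$$
(T_+^j)_{11}=\frac{\mathbb 1[j=0]}{\sigma_1}+t_0^2(T_-^j)_{11}.
$$

Since $u=(g_1^++t_0g_1^-)/\sqrt2$ and $u'=(g_1^+-t_0g_1^-)/\sqrt2$, we obtain

$$
u^TM^ju'=\frac{\mathbb 1[j=0]}{2\sigma_1}. \tag{8}
$$

*Cancelling the remaining term.* Let $\phi=(\sqrt2\,\sigma_1)^{-1}\sum_s\psi_sg_s^+$. This vector equals $s/(2\sigma_1)$ at $p_s$ and $q_s$, and equals $(r+1)/(2\sigma_1)$ on $\Omega$. We have $M\phi=0$ and $u^T\phi=1/(2\sigma_1)$. By (8),

$$
u^TM^j(u'-\phi)=0\qquad(j\ge0). \tag{9}
$$

Since $2\sigma_1\ge r(r+1)^2$, all entries of $\phi$ lie in $(0,\beta]$. Let $\omega=3\beta\mathbf 1-2\beta\mathbf 1_\Omega$, whose entries are at least $\beta$, and set

$$
b^+=u'+\frac{\omega-\phi}2,\qquad b^-=\frac{\omega+\phi}2.
$$

Both vectors are nonnegative. Moreover, $b^+-b^-=u'-\phi$ and $A_H=M+3\beta I$. Thus (9) proves (a).

The entries of $\omega$ sum to $7r\beta$, and those of $\phi$ sum to at most $3r\beta$. The entries of $b^-$ therefore sum to at most $5r\beta=5/(r+1)$, which proves (b).

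For (c), consider a partition of the enlarged graph whose cut has weight less than $1/2$. It cuts no edge of weight at least $1/2$. Hence the node attached by $u$ lies on the same side as all the $p_s$, the node attached by $b^+$ lies on the same side as all the $q_s$, and $\Omega$ lies on one side. Each of $p_r$ and $q_r$ has total weight $1$ to $\Omega$, so both lie on the side of $\Omega$. The other side is empty, which proves (c). ■
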